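\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ws}{\textsc{ws}}
\newcommand{\pri}{\textsc{pri}}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\PC}{\mathrm{PC}}

\title{The Cost of Conditioning in Bottom-$k$ Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best unbiased adjusted weight for an item of a bottom-$k$ sketch is the Horvitz--Thompson (HT) weight. It depends on the weights of all the items that were discarded. Cohen and Kaplan replaced it by estimators that can be computed from the sketch: \emph{rank conditioning} (RC) and, for weighted sampling without replacement (\ws) with known total weight, \emph{subset conditioning} (SC). We determine how much variance this replacement can cost.

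For \ws, priority and Pareto sampling, RC on a sketch of size $k+1$ has at most the variance of HT on a sketch of size $k$, for every item of every weighted set. More generally, for independent ranks from any family with positive continuous densities, we find the exact number of extra items that this guarantee requires.

For \ws\ sketches of equal size, SC has at most twice the variance of HT on every item. As $k$ grows, no unbiased adjusted weights computed from the sketch and the total weight can guarantee a smaller factor. For priority sketches of equal size no constant factor is possible, even when any fixed number of power sums of the weights is provided.

On average over subpopulations that contain each item independently with a common probability, SC is within one item, and also within a factor of two, of every unbiased estimator for \ws\ sketches. This includes nonlinear estimators that know all the weights and all the ranks.
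\end{abstract}

\section{Introduction}

A bottom-$k$ sketch summarizes a weighted set $(I,w)$ by giving each item a random rank, whose distribution depends on its weight, and keeping the $k$ items of smallest rank. Its basic use is to estimate the weight $w(J)$ of a subpopulation $J\subseteq I$ that is specified after the data is gone. For example, a router keeps $k$ flow records, and an operator later asks for the traffic of one customer.

The usual estimate is a sum of \emph{adjusted weights} over the sampled members of $J$. Among unbiased adjusted weights, the variance of item $i$ is minimized by the Horvitz--Thompson (HT) weight, which is $w(i)$ divided by the probability that $i$ is sampled~\cite{HT}. This probability depends on all the weights in $I$, so the sketch does not determine it.

Cohen and Kaplan~\cite{CK} use a conditional inclusion probability instead. Their \emph{rank conditioning} (RC) estimator, which extends the estimator for priority (\pri) sampling~\cite{DLT}, conditions on the ranks of the other items. For weighted sampling without replacement (\ws), they show that one additional number, the total weight $w(I)$, permits coarser conditioning and hence smaller variance. The resulting \emph{subset conditioning} (SC) estimator coincides with that of Murthy~\cite{Murthy}. It is natural to ask how far this line of improvement goes. A summarization algorithm could keep more statistics of the weights, and an estimator could use them in other ways. We bound the gain from all such changes by comparing RC and SC with an estimator that is given every weight.

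The closest earlier result is Szegedy's theorem~\cite{Szegedy}. It says that the sum of the per-item variances of \pri\ RC with $k+1$ items is at most that of any adjusted-weight scheme with $k$ items. For that sum and that rank family, it is stronger than our bound. It does not compare individual items, and its analogue for \ws\ is false: on some inputs, any adjusted weights for $k+(\ln k)/2$ \ws\ samples are a factor $\Omega(\log k)$ worse than the optimal scheme with $k$ samples~\cite{VarOpt}. For an individual item, the known bound for \pri\ and \ws\ RC is $w(i)w(I)/(k-1)$~\cite{Daliri,Cohen}, which can be far above the actual variance on skewed data. Ros\'en's theory of order sampling~\cite{Rosen1,Rosen2} is asymptotic. Our upper bounds hold for each item, each $k$ and each set of weights.

\paragraph{Overview.}
Section~\ref{sec:prelim} defines the sketches and estimators. Throughout, ranks are independent and have positive continuous densities on intervals starting at $0$.

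In Section~\ref{sec:rc} we associate a number $\kappa\ge1$ with each rank family. We prove that RC with $k+d$ items is as good as HT with $k$ items, on every item of every input and for every $k$, if and only if $d\ge\kappa$. For \ws, \pri\ and Pareto ranks, $\kappa=1$. The proof rests on a stochastic inequality between order statistics of independent, non-identical variables.

Section~\ref{sec:sc} considers \ws\ sketches of equal size. Here RC can be worse than HT by an unbounded factor, but SC is within a factor $2$ on every item. An example shows that no unbiased adjusted weights computed from the sketch and $w(I)$ can guarantee a factor below $2-O(1/\log^2k)$.

Cohen and Kaplan remark that subset conditioning appears to be specific to \ws. Section~\ref{sec:pri} shows that its constant-factor guarantee is unattainable for \pri\ sketches, whichever unbiased adjusted weights are used, even with any fixed number of power sums of the weights.

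Section~\ref{sec:sub} extends the comparisons to arbitrary unbiased estimators of subpopulation weight, with variance averaged over a random subpopulation.

\section{Preliminaries}\label{sec:prelim}

A weighted set $(I,w)$ is finite and has positive weights. A \emph{rank family} assigns to each $w>0$ a distribution on an interval $(0,b_w)$, $0<b_w\le\infty$, with a density $f_w$ that is positive and continuous there. We write $F_w$ for its distribution function. The ranks $r(i)\sim F_{w(i)}$ are independent.

The \emph{bottom-$k$ sketch} consists of the set $s$ of the $k$ items of smallest rank, with their identifiers, weights and ranks, and of the $(k+1)$st smallest rank. If $|I|\le k$, the sketch contains all of $I$ and the estimators below are exact. The standard families are
\[
\ws:\ F_w(t)=1-e^{-wt},\qquad
\pri:\ F_w(t)=\min\{1,wt\},\qquad
\text{Pareto~\cite{Rosen2}}:\ F_w(t)=\frac{wt}{1+wt}.
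\]

For $U\subseteq I$ let $\tau_j(U)$ be the $j$th smallest rank in $U$, with $\tau_0(U)=0$. For $l\in U$ and $1\le j\le|U|$,
\begin{equation}\label{eq:interlace}
\tau_{j-1}(U)\le\tau_{j-1}(U\setminus\{l\})\le\tau_j(U).
\end{equation}

\paragraph{Adjusted weights.}
An \emph{adjusted weight} for $i$ is a random variable $a(i)$ that has mean $w(i)$ and vanishes when $i\notin s$. We allow negative values and additional randomness.

Fix $i$, and abbreviate $F=F_{w(i)}$ and $\tau_j=\tau_j(I\setminus\{i\})$. Then $i\in s$ exactly when $r(i)<\tau_k$, which has probability $\pi=\E F(\tau_k)$. Given some information $\mathcal G$ about the ranks in $I\setminus\{i\}$, let $p=\E[F(\tau_k)\mid\mathcal G]$. Setting $a(i)=w(i)/p$ for $i\in s$ gives an adjusted weight with
\begin{equation}\label{eq:var}
\var a(i)=w(i)^2\,\bigl(\E[1/p]-1\bigr).
\end{equation}
The estimators of~\cite{CK} correspond to four choices of $\mathcal G$:
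\begin{itemize}
\item HT conditions on nothing, so $p=\pi$.
\item SC conditions on the set of the $k-1$ items of smallest rank in $I\setminus\{i\}$.
\item Prefix conditioning (PC) conditions on these items and their order.
\item RC conditions on all the ranks in $I\setminus\{i\}$, so $p=F(\tau_k)$.
\end{itemize}
Denote their variances by $V_k^{\HT}(i)$, $V_k^{\SC}(i)$, $V_k^{\PC}(i)$ and $V_k^{\RC}(i)$. By Jensen's inequality,
\begin{equation}\label{eq:chain}
V_k^{\HT}(i)\le V_k^{\SC}(i)\le V_k^{\PC}(i)\le V_k^{\RC}(i).
\end{equation}
Every adjusted weight satisfies $w(i)^2\le\pi\,\E[a(i)^2]$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:htopt}
\var a(i)\ge V_k^{\HT}(i),
\end{equation}
whatever information is used to compute it.

We use the following facts from~\cite{CK}. RC weights can be computed from the sketch and are uncorrelated when $k\ge2$. For \ws\ sketches, the SC weight of a sampled item is a function of its weight, the other weights in $s$, and $w(I)$. These SC weights sum to $w(I)$ and have nonpositive covariances.

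\section{Rank conditioning}\label{sec:rc}

For a rank family, define
\[
\kappa=\sup\ \frac{f_v(t)}{F_v(t)}\cdot\frac{F_w(t)(1-F_w(t))}{f_w(t)},
\]
where the supremum is over $v,w>0$ and $0<t<\min\{b_v,b_w\}$. Taking $v=w$ and $t\to0$ shows that $\kappa\ge1$.

\begin{thm}\label{thm:rc}
Fix a rank family and an integer $d\ge0$. The inequality
\[
V^{\RC}_{k+d}(i)\le V^{\HT}_k(i)
\]
holds for all $k\ge1$, all weighted sets and all items $i$ if and only if $d\ge\kappa$.
\end{thm}

Suppose that $F_w(t)=\Phi(wt)$, with $\Phi$ concave and $0<\Phi'(0)<\infty$. Then $\sup_x x\Phi'(x)/\Phi(x)=1$, so
\[
\kappa=\sup_y\frac{\Phi(y)(1-\Phi(y))}{y\,\Phi'(y)}.
\]
This ratio equals $(1-e^{-y})/y$ for \ws, $1-y$ for \pri, and $1$ for Pareto ranks. Thus $\kappa=1$ for all three, and \eqref{eq:chain} extends to
\begin{equation}\label{eq:sandwich}
V_{k+1}^{\RC}(i)\le V_k^{\HT}(i)\le V_k^{\SC}(i)\le V_k^{\PC}(i)\le V_k^{\RC}(i).
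\end{equation}
Every larger finite value also occurs: $\Phi(y)=1-(1+y)^{-\alpha}$ with $0<\alpha\le1$ has $\kappa=1/\alpha$.

Let $O_w=F_w/(1-F_w)$ be the odds. Since $(\ln O_w)'=f_w/(F_w(1-F_w))$, and $F_v$ is constant beyond $b_v$, the condition $d\ge\kappa$ gives
\begin{equation}\label{eq:odds}
O_w(t)^d/F_v(t)\ \text{ is nondecreasing on }(0,b_w),\ \text{ for all }v,w>0.
\end{equation}
We first prove an inequality for Pareto ranks, whose odds are linear, and then transfer it by means of \eqref{eq:odds}.

\subsection{Pareto ranks}

We write $\E[X;A]$ for $\E[X\mathbf 1_A]$.

\begin{lemma}\label{lem:pareto}
Let $Y_1,\dots,Y_n$ be independent. Suppose that each $Y_j$ is either identically $0$ or has distribution function $\lambda_jy/(1+\lambda_jy)$ with $\lambda_j>0$. Let $Y_{(k)}$ be the $k$th smallest. For $k,d\ge1$ with $k+d\le n$,
\begin{equation}\label{eq:pareto}
\Pr\{Y_{(k+d)}\le1\}\ \E[Y_{(k)}^d;Y_{(k)}>1]
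\ \le\
\Pr\{Y_{(k+d)}>1\}\ \E[Y_{(k)}^d;Y_{(k)}\le1].
\end{equation}
\end{lemma}

\begin{proof}
If at least $k$ of the variables are identically $0$, the left side vanishes. Otherwise we delete those variables and reduce $k$ and $n$ by their number. So assume there are none.

Let $e_m$ be the $m$th elementary symmetric polynomial, with $e_0=1$ and $e_m=0$ for $m$ out of range. Let $\lambda_{-j}$ be the list of the $\lambda$'s without $\lambda_j$, and put
\[
c_j(y)=\frac{\lambda_j}{1+\lambda_jy},\qquad
\alpha_j=e_{k-1}(\lambda_{-j}),\qquad
\beta_j=e_k(\lambda_{-j}).
\]
Summing over the variable that is $k$th smallest gives the density of $Y_{(k)}$:
\[
g_k(y)=\frac{y^{k-1}\sum_jc_j\alpha_j}{\prod_j(1+\lambda_jy)},
\qquad\text{and so}\qquad
\frac{g_{k+1}(y)}{y\,g_k(y)}=\frac{\sum_jc_j\beta_j}{\sum_jc_j\alpha_j}.
\]
Since $c_j'=-c_j^2$, the derivative of the last ratio has the sign of
\begin{equation}\label{eq:sign}
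\sum_{j<l}c_jc_l\,(c_l-c_j)(\beta_j\alpha_l-\beta_l\alpha_j).
\end{equation}
For a pair $j,l$, let $E_m$ be $e_m$ evaluated on the other $n-2$ parameters. Then $\beta_j=E_k+\lambda_lE_{k-1}$ and $\alpha_l=E_{k-1}+\lambda_jE_{k-2}$, and symmetrically with $j$ and $l$ exchanged. Hence
\[
\beta_j\alpha_l-\beta_l\alpha_j=(\lambda_l-\lambda_j)(E_{k-1}^2-E_kE_{k-2}).
\]
The second factor is nonnegative by Newton's inequalities. (Yu~\cite{Yu} uses them in the same way for inclusion probabilities of rejective sampling.) The difference $c_l-c_j$ has the sign of $\lambda_l-\lambda_j$, so \eqref{eq:sign} is nonnegative.

Multiplying $d$ consecutive ratios shows that $g_{k+d}(y)/(y^dg_k(y))$ is nondecreasing. If $\gamma>0$ is its value at $y=1$, then
\[
\Pr\{Y_{(k+d)}\le1\}\le\gamma\,\E[Y_{(k)}^d;Y_{(k)}\le1],\qquad
\gamma\,\E[Y_{(k)}^d;Y_{(k)}>1]\le\Pr\{Y_{(k+d)}>1\}.
\]
The product of these two inequalities gives \eqref{eq:pareto}.
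\end{proof}

\subsection{General ranks}

The next lemma says that conditioning on $i\in s$ raises the threshold $\tau_k$ by no more, stochastically, than enlarging the sketch by $d$ items.

\begin{lemma}\label{lem:dom}
Let $d\ge\kappa$ and $|I|>k+d$. For every $x>0$,
\[
\pi\,\Pr\{\tau_{k+d}\le x\}\le\E[F(\tau_k);\tau_k\le x].
\]
\end{lemma}

\begin{proof}
Fix $x$ and consider $j\ne i$. If $x\ge b_{w(j)}$, let $Y_j=0$. Otherwise let
\[
\lambda_j=O_{w(j)}(x),\qquad Y_j=O_{w(j)}(r(j))/\lambda_j.
\]
Since $F_{w(j)}(r(j))$ is uniform on $(0,1)$, these variables satisfy the hypothesis of Lemma~\ref{lem:pareto}. The set $A=\{j\ne i: r(j)\le x\}$ equals $\{j\ne i:Y_j\le1\}$. By \eqref{eq:odds},
\[
F(r(j))\ge F(x)Y_j^d\quad(j\in A),\qquad
F(r(j))\le F(x)Y_j^d\quad(j\notin A).
\]

If $|A|\ge k$, then $\tau_k$ and $Y_{(k)}$ are both $k$th order statistics within $A$, so $F(\tau_k)\ge F(x)Y_{(k)}^d$. If $|A|<k$, both are $(k-|A|)$th order statistics outside $A$, so $F(\tau_k)\le F(x)Y_{(k)}^d$. Also, for each $m$, the events $\{\tau_m\le x\}$ and $\{Y_{(m)}\le1\}$ coincide. Therefore \eqref{eq:pareto} implies
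\[
\Pr\{\tau_{k+d}\le x\}\ \E[F(\tau_k);\tau_k>x]
\le
\Pr\{\tau_{k+d}>x\}\ \E[F(\tau_k);\tau_k\le x].
\]
Add $\Pr\{\tau_{k+d}\le x\}\,\E[F(\tau_k);\tau_k\le x]$ to both sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rc}, sufficiency]
If $|I|\le k+d$, then RC is exact. Otherwise, by Lemma~\ref{lem:dom}, $\tau_{k+d}$ stochastically dominates the law of $\tau_k$ reweighted by $F(\tau_k)/\pi$. The function $1/F$ is nonincreasing, so
\[
\E\frac1{F(\tau_{k+d})}\le\E\left[\frac{F(\tau_k)}{\pi}\cdot\frac1{F(\tau_k)}\right]=\frac1\pi .
\]
Now apply \eqref{eq:var}.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:rc}, necessity]
Let $d<\kappa$. Choose $v,w$ and $t_0<\min\{b_v,b_w\}$ with $d\,(\ln O_w)'(t_0)<(\ln F_v)'(t_0)$. Put
\[
x_0=O_w(t_0),\qquad \varphi(x)=F_v(O_w^{-1}(x)),\qquad \psi(x)=x^d/\varphi(x).
\]
On a compact interval $K$ with $x_0$ in its interior, $\varphi$ and $\psi$ are continuously differentiable, with $\varphi'>0$ and $\psi'<0$.

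Let $I$ consist of an item $i$ of weight $v$ and $n$ items of weight $w$. Let $k=\lceil nF_w(t_0)\rceil$ and let $n$ be large. The variable $X=O_w(\tau_k)$ has density proportional to $x^{k-1}(1+x)^{-n-1}$. The density of $O_w(\tau_{k+d})$ is proportional to $x^d$ times this. Hence
\begin{equation}\label{eq:iid}
\pi\,\E\frac1{F(\tau_{k+d})}=\frac{\E\varphi(X)\,\E\psi(X)}{\E X^d}.
\end{equation}
Let $\tilde X$ be an independent copy of $X$ and let
\[
\Delta=(\varphi(X)-\varphi(\tilde X))(\psi(\tilde X)-\psi(X)).
\]
Always $\Delta\ge-X^d-\tilde X^d$, and $\E\Delta=2(\E\varphi(X)\,\E\psi(X)-\E X^d)$, where the value $+\infty$ is allowed. When $X,\tilde X\in K$ we have $\Delta\ge c(X-\tilde X)^2$ for a constant $c>0$.

The variable $X/(1+X)$ is the $k$th smallest of $n$ uniform variables. So $\sqrt n\,(X-x_0)$ has a nondegenerate normal limit, and $\Pr\{X\notin K\}=e^{-\Omega(n)}$ by the Chernoff bound. Moreover, $\E X^{2d}=\prod_{j=0}^{2d-1}\frac{k+j}{n-k-j}$ is bounded. The event $X,\tilde X\in K$ therefore contributes $\Omega(1/n)$ to $\E\Delta$, and by Cauchy--Schwarz its complement contributes at least $-e^{-\Omega(n)}$. For large $n$, \eqref{eq:iid} exceeds $1$, which means $V^{\RC}_{k+d}(i)>V_k^{\HT}(i)$.
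\end{proof}

\section{Using the total weight}\label{sec:sc}

One item can matter a great deal when a few heavy items occupy most of the sketch. We now compare estimators on \ws\ sketches of the same size.

\subsection{A factor of two}

\begin{thm}\label{thm:two}
For \ws\ sketches, every $k\ge1$, every weighted set and every item $i$,
\[
V_k^{\SC}(i)\le V_k^{\PC}(i)\le2\,V_k^{\HT}(i).
\]
\end{thm}

Let $v=w(i)$ and $\chi(z)=z/(1-z)$, which is increasing and convex on $[0,1)$. For $U\subseteq I\setminus\{i\}$ and $1\le j\le|U|$, let $\zeta_j(U)$ be the conditional expectation of $e^{-v\tau_j(U)}$ given the first $j-1$ items of $U$ and their ranks.

We view ranks as arrival times. In state $(U,j,t)$ the time is $t>0$, the items of $U$ have not yet arrived, and the threshold is $j$ arrivals away. Define three functions of the state:
\[
Z=\E\,e^{-v(t+\tau_j(U))},\qquad
Q=\E\,\chi\bigl(e^{-vt}\zeta_j(U)\bigr),\qquad
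B=\E\,\frac1{t+\tau_{j-1}(U)}.
\]
The next proof uses that all jumps of $Z$ have one sign and that their rate-weighted sum is known. Aldous~\cite{Aldous} uses this device to bound the variance of hitting times.

\begin{lemma}\label{lem:potential}
In every state, $D:=Z(2-tB)-Q(1-Z)\ge0$.
\end{lemma}

\begin{proof}
We use induction on $j$. If $j=1$, then $Q=\chi(Z)$ and $tB=1$, so $D=0$.

Let $j\ge2$ and $R=w(U)$. For a function $X$ of the state, write $X_l(t)=X(U\setminus\{l\},j-1,t)$ and $\Delta_lX=X_l-X$, and define
\[
\mathcal LX=\partial_tX+\sum_{l\in U}w(l)\,\Delta_lX.
\]
Condition on the first arrival. By memorylessness, each $X\in\{Z,Q,B\}$ satisfies
\[
X(U,j,t)=\sum_{l\in U}w(l)\int_t^\infty e^{-R(u-t)}X_l(u)\,du .
\]
The integrands are continuous for $u>0$, and differentiating gives $\mathcal LZ=\mathcal LQ=\mathcal LB=0$. The product rule is
$\mathcal L(XY)=X\mathcal LY+Y\mathcal LX+\sum_lw(l)\,\Delta_lX\,\Delta_lY$. It yields
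\begin{equation}\label{eq:LD}
\mathcal LD=-ZB-t\sum_lw(l)\,\Delta_lZ\,\Delta_lB+\sum_lw(l)\,\Delta_lZ\,\Delta_lQ .
\end{equation}

By \eqref{eq:interlace}, $\Delta_lZ\ge0$ and $\Delta_lB\ge0$, so the middle term is nonpositive. Since $\partial_tZ=-vZ$ and $\mathcal LZ=0$,
\[
\sum_lw(l)\,\Delta_lZ=vZ .
\]
By Jensen's inequality, the bound $\chi(e^{-x})\le1/x$, and \eqref{eq:interlace},
\[
\Delta_lQ\le Q_l
\le\E\,\chi\bigl(e^{-v(t+\tau_{j-1}(U\setminus\{l\}))}\bigr)
\le\E\,\frac1{v\,(t+\tau_{j-1}(U))}=\frac Bv .
\]
So the last term of \eqref{eq:LD} is at most $ZB$, and $\mathcal LD\le0$.

By induction $D_l\ge0$, and therefore $\partial_tD\le RD$. Thus $e^{-Rt}D$ is nonincreasing. It tends to $0$ as $t\to\infty$, because $Z,Q\to0$ and $0\le tB\le1$. Hence $D\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We may assume $|I|>k$. Let $\zeta=\zeta_k(I\setminus\{i\})$, so that $\E\zeta=1-\pi$. In state $(I\setminus\{i\},k,t)$ the lemma gives $Q\le2\chi(Z)$. Letting $t\downarrow0$, monotone convergence gives $\E\chi(\zeta)\le2\chi(1-\pi)$.

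For PC, the quantity $1-p$ is the conditional expectation of $\zeta$ given the first $k-1$ items and their order. By \eqref{eq:var} and Jensen's inequality,
\[
V_k^{\PC}(i)=v^2\,\E\chi(1-p)\le v^2\,\E\chi(\zeta)\le2v^2\chi(1-\pi)=2V_k^{\HT}(i).\qedhere
\]
\end{proof}

\subsection{An example that approaches the bound}

For $k\ge2$ let $H=\sum_{j<k}1/j$ and
\[
\rho_k=1+\frac{H^2}{H^2+\sum_{j<k}1/j^2}.
\]
Then $\rho_2=3/2$ and $\rho_k=2-\Theta(1/\log^2k)$.

\begin{thm}\label{thm:tight}
Let $k\ge2$. Consider any rule that computes adjusted weights from the \ws\ sketch and $w(I)$ and is unbiased on every weighted set. The supremum of $\var a(i)/V_k^{\HT}(i)$, over weighted sets with $|I|>k$ and their items, is at least $\rho_k$. For RC the supremum is infinite.
\end{thm}

\begin{proof}
Let $M\ge2$ be an integer. For $0\le h\le k-1$, let $I_h$ consist of an item $i$ of weight $1$, $h$ \emph{heavy} items of weight $M$, and $(k-1-h)M+1$ \emph{light} items of weight $1$. All these sets have the same total weight. We first evaluate SC on $I_{k-1}$ as $M\to\infty$, and then show that no rule does better there.

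In $I_{k-1}$, let $L$ be the rank of the single light item and let $T/M$ be the largest heavy rank. Then $\tau_k=\max\{L,T/M\}$. The variable $T$ is the maximum of $k-1$ standard exponentials, so $\E T=H$ and $\var T=\sum_{j<k}1/j^2$. As $M\to\infty$ we have $\pi\to1/2$ and $V_k^{\HT}(i)\to1$. Also $V_k^{\RC}(i)\to\E[1/(e^L-1)]=\infty$ by monotone convergence.

SC conditions on which of the $k$ other items has the largest rank. Its probability $p$ takes one value on $A=\{L>T/M\}$ and, by symmetry, one value on the complement $\bar A$. So
\[
\E\frac1p=\frac{\Pr\{A\}^2}{\Pr\{A,\ i\in s\}}+\frac{\Pr\{\bar A\}^2}{\Pr\{\bar A,\ i\in s\}}.
\]
The first term tends to $2$. The second equals
\[
\frac{\bigl(\E[1-e^{-T/M}]\bigr)^2}{\E[(1-e^{-T/M})^2]},
\qquad\text{which tends to}\qquad\frac{(\E T)^2}{\E T^2}.
\]
Hence $V_k^{\SC}(i)\to\rho_k$.

Now fix $M$ and consider an arbitrary rule. Give the items other than $i$ distinct identifiers, chosen uniformly at random from a finite pool that is common to all the $I_h$. Let $N$ be the number of heavy items in $s$. With exponential ranks, the law of the recorded ranks given $s$ depends only on the weights in $s$ and on $w(I)-w(s)$. So the law of the sketch given $\{i\in s,N=j\}$ is the same for all $I_h$ in which this event is possible. Let $\alpha_j$ be the conditional mean of $a(i)$ on this event. Unbiasedness says that
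\[
\sum_{j\le h}\alpha_j\Pr\nolimits_{I_h}\{i\in s,\ N=j\}=1\qquad(0\le h\le k-1).
\]
This system is triangular with a positive diagonal, so it has one solution. The SC weight of a sampled $i$ depends only on $N$ and is unbiased, so it equals $\alpha_N$. By Jensen's inequality, the variance of $a(i)$ on $I_{k-1}$, averaged over identifiers, is at least $V_k^{\SC}(i)$. Some choice of identifiers attains at least this average.
\end{proof}

\section{Priority sketches}\label{sec:pri}

For \ws\ sketches, the total weight reduces the worst ratio to HT from infinity to at most $2$. For \pri\ sketches the ratio remains infinite, even with more side information.

\begin{thm}\label{thm:pri}
Fix $k,m\ge1$. Consider any rule that computes adjusted weights from the \pri\ sketch of size $k$ and the power sums $\sum_{j\in I}w(j)^l$, $0\le l\le m$, and is unbiased on every weighted set. For every $C>0$ there are a weighted set and an item $i$ of weight $1$ with $V_k^{\HT}(i)\le3$ and $\E[a(i)^2]>C$.
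\end{thm}

If the largest weight in a set $U$ is $1$, its smallest \pri\ rank lies in $[0,1]$. On this interval the rank has survival function $G_U(t)=\prod_{j\in U}(1-w(j)t)$ and density $h_U=-G_U'$. We construct two sets that the power sums do not distinguish.

\begin{lemma}\label{lem:twosets}
For every $m\ge1$ and $\eta>0$ there are weighted sets $U_0,U_1$, each of total weight $2$ and largest weight $1$, and a number $\varepsilon>0$, such that:
\begin{enumerate}
\item $U_0$ and $U_1$ have the same power sums of orders $0,\dots,m$;
\item $h_{U_0}\ge1/4$ on $[0,1]$;
\item $h=(h_{U_1}-(1-\varepsilon)h_{U_0})/\varepsilon$ satisfies $\int_0^1t\,h(t)^2\,dt\le4e^4\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<\delta<1$, the function $g_0(t)=\mathbf 1_{t\ge\delta}/(t\ln(1/\delta))$ has $\int_0^1g_0=1$ and $\int_0^1t\,g_0^2=1/\ln(1/\delta)$. Take $\delta$ small, approximate $g_0/t^m$ by a polynomial in $L^2[0,1]$, multiply by $t^m$, and normalize. This gives a polynomial $g$, divisible by $t^m$, with $\int_0^1g=1$ and $\int_0^1t\,g^2\le\eta$.

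Let $\theta(t)=\int_t^1g$. Then $\theta(1)=0$ and $\theta\equiv1\pmod{t^{m+1}}$. By Cauchy--Schwarz, $\theta(t)^2\le\eta\ln(1/t)$, so $\int_0^1t\,\theta^2\le\eta/4$.

Choose $n\ge\max\{3,\ m+\deg\theta\}$. Let $U_0$ consist of an item of weight $1$ and $n$ items with distinct weights $u_j\le1/2$ that sum to $1$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we have $h_{U_0}(t)\ge\prod_j(1-u_jt)\ge1/4$.

Let $P$ be the truncation of $G_{U_0}$ to degree $m$. Its $j$th coefficient has absolute value at most $2^j/j!$, so $|P|\le e^2$ and $|P'|\le2e^2$ on $[0,1]$. The polynomial $G=\theta P$ has degree at most $n$, vanishes at $1$, and agrees with $G_{U_0}$ modulo $t^{m+1}$. Furthermore,
\[
\int_0^1t\,G'^2\le2e^4\int_0^1t\,g^2+8e^4\int_0^1t\,\theta^2\le4e^4\eta .
\]

The $n+1$ roots of $G_{U_0}$ are real and simple. One is $1$ and the others are at least $2$. So for small $\varepsilon>0$, the polynomial $(1-\varepsilon)G_{U_0}+\varepsilon G$ has the root $1$ and $n$ further real roots larger than $1$. It has degree $n+1$ and constant term $1$. It is therefore $G_{U_1}$ for a set $U_1$ of $n+1$ items with largest weight $1$.

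The two sets have the same first $m$ elementary symmetric functions, and hence the same power sums up to order $m$. Finally, $h=-G'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pri}]
Apply the lemma with $\eta=1/(32e^4C)$. For $b\in\{0,1\}$, let $I_b$ consist of $U_b$, an item $i$ of weight $1$, and $k-1$ heavy items of weight $M$. The rule receives the same power sums for both sets.

Let $L$ be the smallest rank in $U_b$. If $r(i)<L$ then $i\in s$. So $\pi\ge\E L\ge\int_0^{1/2}(1-2t)\,dt=1/4$, and $V_k^{\HT}(i)\le3$. Suppose that $\E[a(i)^2]\le C$ on both sets for all $M$.

Let $A$ be the event that $s$ consists of $i$ and the heavy items. Its probability given $L=t$ is
\[
q_M(t)=t\,\min\{1,Mt\}^{k-1}\le t .
\]
Given $A$ and $L=t$, the law of the sketch does not depend on $b$. Let $\alpha_M(t)$ be the conditional mean of $a(i)$.

If $i\in s$ and $A$ fails, then an item of $U_b$ precedes a heavy item, so $L<1/M$. This has probability at most $2/M$. By unbiasedness and Cauchy--Schwarz,
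\[
\Bigl|1-\int_0^1\alpha_M\,q_M\,h_{U_b}\Bigr|\le\sqrt{2C/M}\qquad(b=0,1).
\]
Since $\varepsilon$ does not depend on $M$, it follows that $\int_0^1\alpha_Mq_Mh\to1$ as $M\to\infty$.

On the other hand, Jensen's inequality gives $\int_0^1\alpha_M^2q_Mh_{U_0}\le C$, and so $\int_0^1\alpha_M^2q_M\le4C$. Therefore
\[
\Bigl(\int_0^1\alpha_M\,q_M\,h\Bigr)^2\le4C\int_0^1t\,h^2\le16e^4C\eta=\frac12 ,
\]
a contradiction.
\end{proof}

\section{Subpopulation weight}\label{sec:sub}

An estimator of $w(J)$ need not be a sum of adjusted weights. An \emph{informed estimator of size $k$} is any function $A$ of the whole weighted set, all the ranks, private random bits and the set $J\cap s$, such that $\E A=w(J)$ for every $J\subseteq I$. The only thing it does not know is which of the unsampled items belong to $J$.

No positive variance lower bound holds for informed estimators on a single prescribed subpopulation $J_0$. Indeed, $w(J_0)$ plus the HT estimate of $w(J)-w(J_0)$ is unbiased for all $J$ and exact for $J=J_0$. We therefore average over subpopulations, as Szegedy and Thorup~\cite{ST} do. Let $J$ contain each item $j$ independently with probability $q_j$, and let $\overline V(A)$ be the expectation over $J$ of the variance of $A$.

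The following lemma is a form of the Godambe--Joshi bound~\cite{GJ}; a similar projection argument appears in~\cite{AL}. We include the proof for completeness.

\begin{lemma}\label{lem:gj}
Every informed estimator of size $k$ satisfies $\overline V(A)\ge\sum_jq_j(1-q_j)\,V_k^{\HT}(j)$.
\end{lemma}

\begin{proof}
Let $x_j$ indicate $j\in J$, and fix the ranks and the private bits. Let $a(j)$ be the change in $A$ when $x_j$ is switched from $0$ to $1$, averaged over the other indicators. The covariance of $A-w(J)$ with $x_j$ is $q_j(1-q_j)(a(j)-w(j))$. The $x_j$ are independent, so Bessel's inequality gives
\[
\E_J\bigl[(A-w(J))^2\bigr]\ge\sum_jq_j(1-q_j)\,(a(j)-w(j))^2 .
\]
Now average over the ranks and the bits. We have $a(j)=0$ when $j\notin s$, and $\E a(j)=w(j)$ because $A$ is unbiased for every $J$. So $a(j)$ is an adjusted weight and \eqref{eq:htopt} applies.
\end{proof}

\begin{thm}\label{thm:sub}
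Let $A$ be an informed estimator of size $k$, and let $q_j\le q<1$ for all $j$. The following hold when all the estimators use the same rank family.
\begin{enumerate}
\item For every integer $d\ge\kappa$, $\ \overline V(\RC_{k+d})\le\overline V(A)/(1-q)$.
\item For \ws\ sketches, $\ \overline V(\SC_k)\le2\,\overline V(A)/(1-q)$.
\item For \ws\ sketches, if $q_j=q$ for all $j$, then
\[
\overline V(\SC_{k+1})\le\overline V(A)\qquad\text{and}\qquad\overline V(\SC_k)\le2\,\overline V(A).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Adjusted weights with nonpositive covariances have $\overline V\le\sum_jq_j\var a(j)$. Parts 1 and 2 thus follow from Lemma~\ref{lem:gj} and Theorems~\ref{thm:rc} and~\ref{thm:two}.

For part 3, the errors $a(j)-w(j)$ of SC sum to zero. Hence, for fixed ranks, the error on $J$ has mean zero over $J$, and $\overline V(\SC_k)=q(1-q)\sum_jV_k^{\SC}(j)$ for every $k$. By \eqref{eq:chain} and \eqref{eq:sandwich}, $V_{k+1}^{\SC}(j)\le V_k^{\HT}(j)$. By Theorem~\ref{thm:two}, $V_k^{\SC}(j)\le2V_k^{\HT}(j)$. Lemma~\ref{lem:gj} completes the proof.
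\end{proof}

With $q=1/2$, part 3 compares the plain averages of the variance over all $2^{|I|}$ subpopulations.

\section{Conclusion}

For \ws, \pri\ and Pareto sketches, one more sampled item reduces the variance of every adjusted weight at least as much as knowledge of all the discarded weights would. For \ws\ sketches of a fixed size, the total weight alone recovers the benefit of that knowledge up to a factor of two. In particular, on every input, the gap in the sum of per-item variances between \ws\ SC and the optimal scheme of~\cite{VarOpt} is due to the sampling distribution, apart from a factor of at most two.

For a fixed $k\ge2$, the worst ratio of SC to HT lies between $\rho_k$ and $2$, and we leave its exact value open. We also do not know whether a rank family that is not a reparametrization of \ws\ admits a constant factor at equal size when only the total weight is provided.

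\begin{thebibliography}{99}
\small

\bibitem{Aldous} D.~J. Aldous. Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. arXiv:1604.06418, 2016.

\bibitem{AL} P.~M. Aronow and P.~Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

\bibitem{Cohen} E.~Cohen. Multi-objective weighted sampling. arXiv:1509.07445, 2015.

\bibitem{VarOpt} E.~Cohen, N.~Duffield, H.~Kaplan, C.~Lund and M.~Thorup. Stream sampling for variance-optimal estimation of subset sums. In \emph{SODA}, 2009. arXiv:0803.0473.

\bibitem{CK} E.~Cohen and H.~Kaplan. Sketch-based estimation of subpopulation-weight. arXiv:0802.3448, 2008.

\bibitem{Daliri} M.~Daliri, J.~Freire, C.~Musco, A.~Santos and H.~Zhang. Simple analysis of priority sampling. arXiv:2308.05907, 2023.

\bibitem{DLT} N.~Duffield, C.~Lund and M.~Thorup. Priority sampling for estimation of arbitrary subset sums. \emph{J. ACM}, 54(6), 2007.

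\bibitem{GJ} V.~P. Godambe and V.~M. Joshi. Admissibility and Bayes estimation in sampling finite populations, I. \emph{Ann. Math. Statist.}, 36, 1965.

\bibitem{HT} D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.}, 47, 1952.

\bibitem{Murthy} M.~N. Murthy. Ordered and unordered estimators in sampling without replacement. \emph{Sankhy\=a}, 18, 1957.

\bibitem{Rosen1} B.~Ros\'en. Asymptotic theory for order sampling. \emph{J. Statist. Plann. Inference}, 62, 1997.

\bibitem{Rosen2} B.~Ros\'en. On sampling with probability proportional to size. \emph{J. Statist. Plann. Inference}, 62, 1997.

\bibitem{Szegedy} M.~Szegedy. The DLT priority sampling is essentially optimal. In \emph{STOC}, 2006.

\bibitem{ST} M.~Szegedy and M.~Thorup. On the variance of subset sum estimation. In \emph{ESA}, 2007. arXiv:cs/0702029.

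\bibitem{Yu} Y.~Yu. On the inclusion probabilities in some unequal probability sampling plans without replacement. \emph{Bernoulli}, 18(1):279--289, 2012.

\end{thebibliography}

\end{document}
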